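# Monotone Linear-Quadratic Dynamic Games via Pre-Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic dynamic games in which the agents optimize offsets to a pre-stabilizing controller. Unlike in optimal control, this controller changes the problem, and we ask whether it can always be chosen to make the game strongly monotone. We assume a jointly stabilizable plant and positive definite weights, and we let the agents act in a fixed order within each time step. For two agents, the cooperative regulator suffices: it makes the game zero-sum up to separable terms. For $N$ agents, $N$ nested Riccati equations give strong monotonicity after a rescaling of the costs. No rescaling is needed if the input directions of any $N-1$ agents are linearly independent, by a new spectral factorization theorem for several weights. In general the order of play cannot be dropped, nor can memory for three agents with fixed cost scales. Under convex constraints, the resulting receding-horizon variational inequality is strongly monotone uniformly in the horizon. For long horizons, it stabilizes any polytope of states that can be steered to the origin.

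## I. Introduction

We consider self-interested agents who regulate a constrained linear system, each with its own quadratic cost. An open-loop Nash equilibrium (OL-NE) of this linear-quadratic (LQ) game is a collection of input sequences that are best responses to one another [2]. Benenati and Grammatico [1] recover constrained infinite-horizon OL-NE from a finite-horizon variational inequality (VI) with a non-symmetric terminal weight. They also prove that the associated receding-horizon controller is stabilizing. Their method relies on a spectral condition from [3], which supplies a stabilizing unconstrained OL-NE. The standard uniqueness results and solvers for the VI additionally require monotonicity [4].

Both properties can fail. Salizzoni et al. [5] give a two-agent game with a stable plant and positive definite weights whose open-loop Riccati equations have no stabilizing solution. Okano [6] explains failures of this kind through a winding number. Monotonicity is assumed in the stability certificates of [7] and the stability filters of [8]. It can be enforced by restricting the cost weights [9], and [1] suggests large input weights, but these remedies alter the agents' preferences.

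The platooning example in [1, Sec. V-A] points to another degree of freedom. There, local feedback loops are closed before the game is posed, in order to meet a stabilizability assumption. In single-agent predictive control, such a *pre-stabilization* is a change of variables [10]. In a game it is more, because the loops of the other agents react to a deviation. This dependence of equilibria on the representation of the strategies is classical [11], [12]. To our knowledge, the following question has not been considered:

*Keeping the plant, the costs and the constraints, can one always pre-stabilize an LQ game so that it becomes strongly monotone?*

Our starting point is that the cooperative linear quadratic regulator (LQR) turns the total cost into a sum of squares. With two agents, whatever coupling remains is zero-sum, and zero-sum coupling does not affect monotonicity. With more agents, the same cancellation must be arranged for every pair at once, which leads to a nonlinear generalization of spectral factorization.

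We assume joint stabilizability and positive definite weights. We also allow each agent's loop to use the current inputs of the agents with lower index. Our contributions are the following:

- For two agents, we give an explicit static pre-stabilizer that makes the game strongly monotone (Section III-A).
- For $N$ agents, we give an explicit dynamic pre-stabilizer that does so once the costs are multiplied by suitable positive constants (Section III-B).
- We prove a spectral factorization theorem for $N$ weights. Under a rank condition on the input matrices, it removes the need to rescale (Section III-C).
- We show that the order of play is necessary in general, and that static pre-stabilizers do not suffice for three agents with fixed cost scales (Section III-D).
- For the games so obtained, the VI of [1] is strongly monotone and Lipschitz with horizon-independent constants. For long horizons, its region of attraction contains any given polytope of states that can be steered to the origin (Section IV).

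No spectral, potential or weak-coupling condition is used. The equilibria obtained belong to the pre-stabilized game and in general are not OL-NE of the original one. This is unavoidable, since the example in Section V has no OL-NE of finite cost from almost every initial state.

## II. Notation and Problem Statement

| Notation | Definition |
|---|---|
| $\mathcal I$, $n$, $m$, $d$ | agents $\{1,\dots,N\}$, state dimension, input dimension per agent, $d=Nm$ |
| $E_i$ | $i$-th block column of $I_d$, of size $d\times m$ |
| $L_i$, $F_i$ | block column $LE_i$ of a filter, block row $E_i^\top F$ of a gain |
| $\operatorname{He}M$ | Hermitian part $(M+M^*)/2$ |
| $z$ | unit delay, so that $\hat v(z)=\sum_{t\ge0}v[t]z^t$ |
| $\mathbb T$, $\int$ | unit circle and the average over it |
| $\ell^2$, $\mathcal L^2$ | square-summable sequences on $t\ge 0$, square-integrable functions on $\mathbb T$ |
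| $\mathcal H^\infty$ | bounded analytic matrix functions on the unit disc, with real Taylor coefficients |
| bistable | $L$ and $L^{-1}$ both belong to $\mathcal H^\infty$ |
| unit triangular | block lower triangular, with diagonal blocks $I_m$ |

The dynamics and stage costs are

$$x[t+1]=Ax[t]+Bu[t],\qquad \ell_i(x,u_i)=\tfrac12\|x\|_{Q_i}^2+\tfrac12\|u_i\|_{R_i}^2, \tag{1}$$

where $B=[B_1,\dots,B_N]$ and $u=\operatorname{col}(u_i)_{i\in\mathcal I}$. The constraints are $u[t]\in\mathbb U$ and $x[t+1]\in\mathbb X$.

**Assumption 1.** (i) $(A,B)$ is stabilizable. (ii) $Q_i\succ0$ and $R_i\succ0$ for all $i$. (iii) $\mathbb X$ and $\mathbb U$ are closed and convex, and contain the origin in their interior.

The next assumption is used only where stated. It holds, for instance, if $B$ has full column rank.

**Assumption 2.** For all $i$, the matrix $B_{-i}:=\operatorname{row}(B_j)_{j\ne i}$ has full column rank.

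**Definition 1.** A *pre-stabilizer* is a pair $(F,L)$ such that $A+BF$ is Schur, $L$ is a rational bistable $d\times d$ filter, and $L(0)$ is unit triangular. It generates the input

$$u=Fx+Lv \tag{2}$$

from the *offsets* $v=\operatorname{col}(v_i)\in\ell^2$, with the filter initially at rest. It is *static* if $L$ is constant, *triangular* if $L(z)$ is unit triangular for all $z$, and *simultaneous* if $L(0)=I$.

Equation (2) is equivalent to the individual rules

$$u_j=F_jx+E_j^\top(I-L^{-1})(u-Fx)+v_j,\qquad j\in\mathcal I. \tag{3}$$

Rule $j$ uses the past, the current state, and the current inputs of agents $1,\dots,j-1$. In the simultaneous case it uses no current input. The map from $v$ to $(x,u)$ is a bijection onto the square-summable trajectories of (1) from $x_0$, so no such trajectory is lost.

In the *pre-stabilized game*, agent $i$ chooses $v_i$ to minimize

$$J_i(v|x_0):=\sum_{t=0}^\infty\ell_i(x[t],u_i[t]).$$

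Thus each agent pays for its whole input. For $T\in\mathbb N\cup\{\infty\}$, let $\mathcal V_T(x_0)$ be the closed convex set of offsets of length $T$ that satisfy the constraints for $t<T$. We call $v\in\mathcal V_\infty(x_0)$ a *Nash equilibrium* (NE) if no agent can lower its cost by a change of its own offset that remains in $\mathcal V_\infty(x_0)$. Note that all constraints are shared, since a deviation must keep the reactions (3) feasible.

Without constraints, these are equilibria of the original game in the causal strategies (3).

**Proposition 1.** *Let Assumption 1 hold with $\mathbb X=\mathbb R^n$ and $\mathbb U=\mathbb R^d$. Suppose that $(F,L)$ is triangular or that Assumption 2 holds, and let $v$ be an NE. Then no input sequence $u_i$ lowers the cost of agent $i$ while the other agents follow (3).*

*Proof.* See Appendix A. ∎

Define the pseudo-gradient $\mathcal F(v|x_0):=\operatorname{col}(\nabla_{v_i}J_i(v|x_0))_{i\in\mathcal I}$. On $\mathbb T$, define

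$$\begin{aligned}G&:=z(I-zA-zBF)^{-1}B,& U_i&:=E_i^\top+F_iG,\\ H_i&:=G^*Q_iG+U_i^*R_iU_i,& M&:=[L_i^*H_iL_j]_{i,j\in\mathcal I}.\end{aligned} \tag{4}$$

By Parseval's identity, $\mathcal F(\cdot|x_0)$ is affine and its linear part is the Toeplitz operator with symbol $M$. In particular,

$$\langle\mathcal F(v+w|x_0)-\mathcal F(v|x_0),w\rangle=\int\hat w^*(\operatorname{He}M)\hat w .$$

Hence the game is monotone if and only if $\operatorname{He}M\succeq0$ on $\mathbb T$, and $\mu$-strongly monotone if and only if $\operatorname{He}M\succeq\mu I$ on $\mathbb T$.

We call the game *pairwise zero-sum* if

$$L_i^*(H_i+H_j)L_j=0\qquad\text{for all }i\ne j. \tag{5}$$

This says that $J_i+J_j$ contains no product of $v_i$ with $v_j$, or equivalently that $\operatorname{He}M$ is block diagonal. It is a quadratic counterpart of the strategically zero-sum and polymatrix games of [13], [14].

## III. Monotonicity via pre-stabilization

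### A. The two-agent case

Let $P$ be the stabilizing Riccati solution of the LQR problem for $(A,B)$ with weights $Q_1+Q_2$ and $R:=\operatorname{blkdiag}(R_1,R_2)$. Set

$$\Xi:=R+B^\top PB,\qquad F:=-\Xi^{-1}B^\top PA,\qquad L:=\begin{bmatrix}I&0\\-\Xi_{22}^{-1}\Xi_{21}&I\end{bmatrix}. \tag{6}$$

Then $L^\top\Xi L=\operatorname{blkdiag}(D_1,D_2)$, with $D_1=\Xi_{11}-\Xi_{12}\Xi_{22}^{-1}\Xi_{21}$ and $D_2=\Xi_{22}$.

**Theorem 1.** *Let $N=2$ and let Assumption 1 hold. With the static pre-stabilizer (6),*

$$J_1+J_2=\tfrac12\|x_0\|_P^2+\tfrac12\sum_{t=0}^\infty\left(\|v_1[t]\|_{D_1}^2+\|v_2[t]\|_{D_2}^2\right). \tag{7}$$

*The game is pairwise zero-sum and strongly monotone, with modulus*

$$\mu=\min_i\big\|R_i^{-1}+F_iQ_i^{-1}F_i^\top\big\|^{-1}.$$

*Proof.* See Appendix A. ∎

### B. Nested regulators for $N$ agents

For $N\ge3$, the cooperative LQR removes the cross terms from $\sum_iJ_i$, which is not the pairwise condition (5). We first give an explicit construction that makes $M$ triangular instead.

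**Algorithm 1 (nested regulators).** For $i=1,\dots,N$:

1. Solve the LQR problem with cost $\ell_i$ in which $u_j=F_jx$ is imposed for $j<i$ and all inputs $u_j$, $j\ge i$, are free. Let $P_i$ be its value matrix and $u=F^{(i)}x$ an optimal law.
2. Set $F_i:=E_i^\top F^{(i)}$ and $\Xi^{(i)}:=E_iR_iE_i^\top+B^\top P_iB$.
3. Find $W_i$ of the form $E_i+\sum_{j>i}E_jY_j$ such that $E_j^\top\Xi^{(i)}W_i=0$ for all $j>i$.

Return $F:=F^{(N)}$ and the filter with block columns

$$L_i(z):=W_i+z(F^{(i)}-F)(I-zA-zBF^{(i)})^{-1}BW_i. \tag{8}$$

Intuitively, when agent $i$ changes its offset, the later agents react in the way that is best for agent $i$.

**Theorem 2.** *Let Assumption 1 hold. Algorithm 1 is well defined and returns a triangular pre-stabilizer with $M_{ii}\succ0$ and $M_{ij}=0$ for $j>i$. For all sufficiently small $\epsilon>0$, the pre-stabilized game with costs $\epsilon^iJ_i$ is strongly monotone.*

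*Proof.* See Appendix A. ∎

Rescaling the costs is Rosen's device [15], and it preserves all best responses. However, it determines which NE the VI selects under shared constraints, and the scales $\epsilon^i$ can be very unequal. We show next that it can be avoided.

### C. Pre-stabilization as a spectral factorization

For constant weights $H_i\succ0$, a unit triangular solution of (5) can be built from the last column backwards. Indeed, $L_i$ is determined by a linear system whose matrix $[L_j^\top(H_i+H_j)L_k]_{j,k>i}$ has a positive definite symmetric part. On an infinite horizon there is no last stage to start from, and the solution must be time-invariant and bistable. Such a solution nevertheless exists.

**Theorem 3 (spectral factorization for $N$ weights).** *Let $H_1,\dots,H_N$ be measurable Hermitian $d\times d$ functions on $\mathbb T$ with $H_i(\bar z)=\overline{H_i(z)}$ and $\alpha I\preceq H_i\preceq\beta I$, where $\alpha>0$. There is a bistable $L$, with $L(0)$ lower triangular with positive diagonal, such that almost everywhere on $\mathbb T$*

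$$L_i^*(H_i+H_j)L_j=2\delta_{ij}I_m\qquad\text{for all }i,j\in\mathcal I. \tag{9}$$

*Proof.* See Appendix B. ∎

When all weights coincide, (9) is the classical matrix spectral factorization [16]. The closest result for several weights that we know is the joint congruence transformation of [17]. It solves $L_i^\top H_iL_j=\delta_{ij}$ for constant matrices, with no causality or triangularity requirement.

We do not claim that the filter in Theorem 3 is rational. A rational approximation of it is enough for our purpose.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $A+BF$ be Schur, and let $\delta\in(0,1)$. There are a pre-stabilizer $(F,L)$, with $L^{-1}$ polynomial, and a constant block diagonal matrix $D\succ0$ such that*

$$(1-\delta)D\preceq\operatorname{He}M\preceq(1+\delta)D\qquad\text{on }\mathbb T .$$

*In particular, the game is strongly monotone with its original costs.*

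*Proof.* See Appendix B. ∎

### D. The role of order and memory

Our constructions use an order of play and, for $N\ge3$, a filter with memory. The next result shows that these features cannot be dropped from Theorem 4, and that the order is also needed in Theorems 1 and 2.

**Proposition 2.** *Among the games that satisfy Assumptions 1 and 2, there are:*

*(i) a two-agent game that no simultaneous pre-stabilizer makes monotone, under any positive rescaling of the costs;*

*(ii) a three-agent game that no static pre-stabilizer makes monotone with the given costs.*

*Proof.* See Appendix C. ∎

## IV. Receding-horizon Nash equilibria

In this section, Assumption 1 holds and $(F,L)$ is any pre-stabilizer that makes the game $\mu$-strongly monotone. If it comes from Theorem 2, the costs are understood to be rescaled. Let $\Lambda:=\max_{\mathbb T}\|M\|$. The following lemma replaces the spectral condition [1, Assumption 3].

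**Lemma 1.** *The unconstrained pre-stabilized game has a unique NE for every $x_0$. It generates $u[t]=Kx[t]$, where $K$ does not depend on $x_0$ and $A+BK$ is Schur.*

*Proof.* See Appendix D. ∎

For offsets $w$ of length $T$, let $w^{\mathrm{EX}}\in\ell^2$ be the unique extension that generates $u[t]=Kx[t]$ for $t\ge T$. It is affine in $w$. Define

$$\mathcal F_T(w|x_0):=\big(\mathcal F(w^{\mathrm{EX}}|x_0)[t]\big)_{t<T}. \tag{10}$$

Recall that $w$ solves $\mathrm{VI}(\mathcal F_T,\mathcal V_T)$ if $w\in\mathcal V_T$ and $\langle\mathcal F_T(w),w'-w\rangle\ge0$ for all $w'\in\mathcal V_T$.

**Remark 1.** The operator (10) is the construction of [1, Prop. 2] applied to the pre-stabilized plant. There, the terminal cost of agent $i$ is its optimal cost-to-go against the others' equilibrium continuation, which here is the tail of $w_{-i}^{\mathrm{EX}}$. By (19) below, the tail of $w_i^{\mathrm{EX}}$ is the optimal reply. The envelope theorem then identifies the stacked gradients with (10).

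**Algorithm 2 (receding-horizon control).** At each time, measure $x$, find the solution $w$ of $\mathrm{VI}(\mathcal F_T(\cdot|x),\mathcal V_T(x))$, and apply $u=Fx+L(0)w[0]$.

The filter appears only in the prediction, so Algorithm 2 is a static state feedback. Let $\mathcal X_\infty:=\{x_0:\mathcal V_\infty(x_0)\ne\emptyset\}$. This is the set of states that can be steered asymptotically to the origin under the constraints, and no controller has a larger region of attraction.

**Theorem 5.** *Let Assumption 1 hold and let the pre-stabilized game be $\mu$-strongly monotone.*

*(i) For every $T\geq1$, the operator $\mathcal F_T(\cdot|x_0)$ is $\mu$-strongly monotone and $(\Lambda^2/\mu)$-Lipschitz. The VI in Algorithm 2 thus has a unique solution whenever it is feasible.*

*(ii) For every $x_0\in\mathcal X_\infty$, the problem $\mathrm{VI}(\mathcal F(\cdot|x_0),\mathcal V_\infty(x_0))$ has a unique solution $v^\infty(x_0)$, and this solution is an NE.*

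*(iii) For every polytope $\mathcal X_0\subseteq\mathcal X_\infty$ there is $\bar T$ such that, for $T\ge\bar T$ and $x_0\in\mathcal X_0$, Algorithm 2 generates exactly the trajectory of $v^\infty(x_0)$. The origin is asymptotically stable, and its region of attraction contains $\mathcal X_0$.*

*Proof.* See Appendix D. ∎

Part (iii) extends a known property of the constrained LQR [18], [19]. In comparison, [1, Thm. 2] certifies the states from which the predicted equilibrium reaches a terminal set, and it assumes a rule for selecting among solutions.

## V. Application example

Consider two agents who each drive an integrator:

$$A=B=I_2,\qquad R_1=R_2=16,\qquad Q_1=\begin{bmatrix}3&7\\7&19\end{bmatrix},\qquad Q_2=\begin{bmatrix}19&7\\7&3\end{bmatrix}.$$

An unconstrained OL-NE of finite cost must satisfy, for $t\ge1$ and $\{i,j\}=\{1,2\}$,

$$16\,(2x_i[t]-x_i[t-1]-x_i[t+1])+3x_i[t]+7x_j[t]=0 .$$

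The difference $y=x_1-x_2$ then obeys $y[t+1]=\frac74y[t]-y[t-1]$, whose characteristic roots lie on $\mathbb T$. Hence no such OL-NE exists when $x_1[0]\ne x_2[0]$.

The open-loop VI also fails to be monotone for $T\ge7$, whatever the terminal weights. Indeed, the perturbation $x_1[t]=-x_2[t]=\sin(\pi t/T)$ leaves the terminal state unchanged. It gives the monotonicity form the value $T\,(64\sin^2\frac{\pi}{2T}-4)<0$.

The design (6) yields

$$P=\begin{bmatrix}32&16\\16&32\end{bmatrix},\qquad F=-\frac18\begin{bmatrix}5&1\\1&5\end{bmatrix},\qquad L=\begin{bmatrix}1&0\\-\frac13&1\end{bmatrix}.$$

For both agents, $R_i^{-1}+F_iQ_i^{-1}F_i^\top=55/64$. The pre-stabilized game therefore has a unique unconstrained NE from every state, and its VI is $\frac{64}{55}$-strongly monotone for every horizon.

## VI. Conclusion

For jointly stabilizable LQ games with positive definite weights and ordered play, strong monotonicity can be obtained by the choice of a pre-stabilizer. One LQR suffices for two agents. For more agents, a dynamic filter suffices, given either a rescaling of the costs or a rank condition on the inputs. Open problems include an algorithm for the factorization (9), whose existence proof is not constructive, the removal of Assumption 2 from Theorem 4, and the case of semidefinite state weights.

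## Appendix

Throughout, $e:=u-Fx=Lv$ and $\Theta:=L^{-1}$. Define

$$\Pi_i:=LE_iE_i^\top\Theta,\qquad \Phi(\Theta):=\operatorname{He}\sum_{i\in\mathcal I}H_i\Pi_i .$$

The $\Pi_i$ are complementary projections. Since $M=\sum_iE_iE_i^\top L^*H_iL$, we have

$$L^*\Phi(\Theta)L=\operatorname{He}M. \tag{11}$$

### A. Additional results and proofs of Sections II, III-A and III-B

*Proof of Proposition 1.* A deviation of finite cost has $x,u_i\in\ell^2$, so $e_i\in\ell^2$. Under Assumption 2, the dynamics (1) give $u_{-i}\in\ell^2$. In the triangular case, (3) reads $e_j=v_j-\sum_{k<j}\Theta_{jk}e_k$ for $j\ne i$, so $e_j\in\ell^2$ by induction. In both cases $v':=\Theta e\in\ell^2$, and (3) gives $v'_{-i}=v_{-i}$. The deviation is thus a change of the offset $v_i$ alone, which is not profitable. ∎

**Lemma 2.** *Under Assumption 1, a triangular pre-stabilizer satisfies $M_{ii}\succeq(R_i^{-1}+F_iQ_i^{-1}F_i^\top)^{-1}$ on $\mathbb T$.*

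*Proof.* For $w\in\mathbb C^m$, put $x=GL_iw$ and $u_i=U_iL_iw$. Then $w^*M_{ii}w=\|x\|_{Q_i}^2+\|u_i\|_{R_i}^2$. Since $E_i^\top L_i=I$, we have $u_i-F_ix=w$. Minimizing over all pairs $(x,u_i)$ with this property gives the bound. ∎

*Proof of Theorem 1.* The Riccati equation gives

$$2\ell_1+2\ell_2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-Fx\|_\Xi^2 .$$

Summing over time and substituting $u-Fx=Lv$ proves (7). For $x_0=0$, (7) says that $L^*(H_1+H_2)L=\operatorname{blkdiag}(D_1,D_2)$, so (5) holds. Hence $\operatorname{He}M=\operatorname{blkdiag}(M_{11},M_{22})$, and Lemma 2 gives the modulus. ∎

*Proof of Theorem 2.* The input weight in step 1 is singular, so we first check solvability. Suppose that a stabilizing gain exists whose first block rows are $F_1,\dots,F_{i-1}$. For $i=1$, this is Assumption 1(i).

Let $\mathcal B$ be the Bellman operator of step 1, acting on value matrices. The iterates $P^{k+1}=\mathcal B(P^k)$ from $P^0=Q_i$ are nondecreasing and bounded by the cost of the stabilizing gain. They therefore converge to some $P_i\succ0$. For each $s\in(0,1)$, eventually $sP_i\preceq P^k\preceq P_i$, and so $s\mathcal B(P_i)\preceq P^{k+1}\preceq\mathcal B(P_i)$. Thus $P_i=\mathcal B(P_i)$.

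The function minimized in $\mathcal B(P_i)$ is a nonnegative quadratic form, so it has a linear minimizer $u=F^{(i)}x$. Whenever $u_k=F_kx$ for all $k<i$,

$$2\ell_i(x,u_i)+\|Ax+Bu\|_{P_i}^2-\|x\|_{P_i}^2=\|u-F^{(i)}x\|^2_{\Xi^{(i)}}. \tag{12}$$

Taking $u=F^{(i)}x$ and using $Q_i\succ0$ shows that $A+BF^{(i)}$ is Schur, which continues the induction. Step 3 is solvable because $\Xi^{(i)}\succeq0$.

The first $i$ block rows of $F^{(i)}-F$ vanish. Hence (8) defines a stable filter that is unit triangular for every $z$, and its inverse is stable as well.

Let $x_0=0$ and $j>i$. By (8), the response $(x,u)$ to $v_i$ alone satisfies $u-F^{(i)}x=W_iv_i$. The response $(x',u')$ to $v_j$ alone satisfies $u'_k=F_kx'$ for $k\le i$, so $u'-F^{(i)}x'$ takes values in the span of $E_{i+1},\dots,E_N$. Identity (12) applies to both responses and to their sum. Summing it over time and polarizing, the cross term of $J_i$ between the two responses is

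$$\sum_{t\ge0}(u'[t]-F^{(i)}x'[t])^\top\Xi^{(i)}W_iv_i[t],$$

which vanishes by step 3. Thus $M_{ij}=0$, and Lemma 2 gives $M_{ii}\succ0$.

The rescaled game has symbol $\Gamma M$, with $\Gamma=\operatorname{blkdiag}(\epsilon^iI_m)_{i\in\mathcal I}$. The congruent matrix $\Gamma^{-1/2}(\Gamma M)\Gamma^{-1/2}$ has blocks $\epsilon^{(i-j)/2}M_{ij}$. As $\epsilon\to0$, it converges uniformly to $\operatorname{blkdiag}(M_{ii})\succ0$. ∎

### B. Additional results and proofs of Section III-C

By (11), equation (9) is equivalent to $\Phi(\Theta)=\Theta^*\Theta$. We solve a smoothed version of this equation and then remove the smoothing. The necessary bounds come from a lemma on constant matrices.

**Lemma 3.** *There are a compact convex set $\mathcal D\ni I$ of positive definite Hermitian matrices and $\eta\in(0,1)$ with the following property. If $\alpha I\preceq H_i\preceq\beta I$ for all $i$, and $\Theta\in\mathbb C^{d\times d}$ satisfies $\Psi:=\Theta^*\Theta\in\mathcal D$, then $(1-\eta)\Psi+\eta\Phi(\Theta)\in\mathcal D$.*

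*Proof.* Let $\kappa:=\alpha/\beta^2$ and $g(\Psi):=\kappa\operatorname{tr}\Psi-\log\det\Psi$. This function is convex, and its sublevel sets are compact subsets of the positive definite cone. Let $a$ and $b$ be the Frobenius norms of $\Theta$ and $L=\Theta^{-1}$, so that $a^2=\operatorname{tr}\Psi$ and $b^2=\operatorname{tr}\Psi^{-1}$. By (11) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}(\Psi^{-1}\Phi)=\sum_i\operatorname{tr}(L_i^*H_iL_i)\ge\alpha b^2,\qquad \operatorname{tr}\Phi=\operatorname{Re}\sum_i\operatorname{tr}(E_i^\top\Theta H_iL_i)\le\beta ab .$$

Since $\kappa\beta=\sqrt{\kappa\alpha}$, the derivative of $g$ at $\Psi$ in the direction $\Phi-\Psi$ is at most

$$d+\kappa\beta ab-\kappa a^2-\alpha b^2\le d-\tfrac12\big(\kappa\operatorname{tr}\Psi+\alpha\operatorname{tr}\Psi^{-1}\big).$$

The right-hand side is always at most $d$, and it is at most $-1$ outside a compact subset of the cone. Choose $c\ge g(I)$ such that it is at most $-1$ whenever $g(\Psi)\ge c$. Set $\mathcal D:=\{g\le c+1\}$.

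For $\Psi\in\mathcal D$, the directions $\Phi-\Psi$ are uniformly bounded. For small $\eta$, the matrix $\Psi+\eta(\Phi-\Psi)$ is therefore positive definite, and Taylor's formula for $g$ has a remainder of at most $C\eta^2$, with $C$ uniform. The new value of $g$ is at most $g(\Psi)-\eta+C\eta^2$ if $g(\Psi)\ge c$, and at most $c+\eta d+C\eta^2$ otherwise. Both are at most $c+1$ for small $\eta$. ∎

*Proof of Theorem 3.* Let $\mathcal C$ be the set of measurable $\Psi:\mathbb T\to\mathcal D$ with $\Psi(\bar z)=\overline{\Psi(z)}$. It is nonempty, closed, bounded and convex in $\mathcal L^2$, where matrices carry the Frobenius norm.

*Step 1: spectral factors.* We use the classical factorization theorem [16]: a measurable $\Psi$ with $c_1I\preceq\Psi\preceq c_2I$ and $c_1>0$ equals $\Theta^*\Theta$ almost everywhere, where $\Theta$ and $\Theta^{-1}$ are bounded and analytic in the disc. The factor is unique up to left multiplication by a constant unitary matrix.

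For $\Psi\in\mathcal C$, let $\Theta_\Psi$ be the unique factor whose value at $0$ is lower triangular with positive diagonal. By uniqueness, its Taylor coefficients are real. The functions $\Theta_\Psi^{\pm1}$ are bounded uniformly over $\mathcal C$.

For $\Psi,\tilde\Psi\in\mathcal C$, let $Z:=\Theta_{\tilde\Psi}\Theta_\Psi^{-1}$. The matrix $Z(0)$ is triangular with positive diagonal, so $\operatorname{tr}(Z(0)+Z(0)^{-1})\ge2d$. Expanding the squares gives

$$\|Z-I\|_{\mathcal L^2}^2+\|Z^{-1}-I\|_{\mathcal L^2}^2\le\int\operatorname{tr}\big(\tilde\Psi\Psi^{-1}+\Psi\tilde\Psi^{-1}\big)-2d .$$

The right-hand side tends to zero as $\tilde\Psi\to\Psi$ in $\mathcal L^2$. Hence $\Psi\mapsto\Theta_\Psi^{\pm1}$ is continuous in $\mathcal L^2$. By uniform boundedness, so is $\Psi\mapsto\Phi(\Theta_\Psi)$.

*Step 2: a smoothed equation.* Let primes denote derivatives with respect to the angle on $\mathbb T$. For $\varepsilon>0$, let $S_\varepsilon$ be the inverse of $\Psi\mapsto\Psi-\varepsilon\Psi''$. It multiplies the $k$-th Fourier coefficient by $(1+\varepsilon k^2)^{-1}$, so it is compact on $\mathcal L^2$. It is also the convolution with an even probability density, namely a periodized Laplace density. It therefore maps $\mathcal C$ into itself.

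By Lemma 3 and Step 1, the map

$$\Psi\mapsto S_\varepsilon\big[(1-\eta)\Psi+\eta\Phi(\Theta_\Psi)\big]$$

is a continuous self-map of $\mathcal C$ with relatively compact image. Schauder's theorem gives a fixed point $\Psi_\varepsilon$. We mark all quantities derived from it with the subscript $\varepsilon$. Then $\Psi_\varepsilon''\in\mathcal L^2$ and

$$\Phi(\Theta_\varepsilon)=\Psi_\varepsilon-\frac\varepsilon\eta\Psi_\varepsilon''. \tag{13}$$

Multiply by $\Psi_\varepsilon^{-1}$, take the trace and integrate by parts. With (11), this gives

$$\sum_i\int\operatorname{tr}(L_{\varepsilon,i}^*H_iL_{\varepsilon,i})=d-\frac\varepsilon\eta\big\|\Psi_\varepsilon^{-1/2}\Psi_\varepsilon'\Psi_\varepsilon^{-1/2}\big\|_{\mathcal L^2}^2\le d. \tag{14}$$

*Step 3: the limit.* By Montel's theorem, along a sequence $\varepsilon\to0$ we have $\Theta_\varepsilon\to\Theta$ and $L_\varepsilon\to L$ locally uniformly in the disc. The limits lie in $\mathcal H^\infty$ and satisfy $\Theta L=I$. Thus $L$ is bistable, and $L(0)$ is lower triangular with positive diagonal.

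The products $\Pi_{\varepsilon,i}=L_\varepsilon E_iE_i^\top\Theta_\varepsilon$ are analytic and converge locally uniformly to $\Pi_i$. For uniformly bounded analytic functions, locally uniform convergence implies weak $\mathcal L^2$ convergence of the boundary values. Since $\Phi$ is real-linear in the $\Pi_i$, we obtain $\Phi(\Theta_\varepsilon)\rightharpoonup\Phi(\Theta)$. Comparing Fourier coefficients in (13) then gives $\Psi_\varepsilon\rightharpoonup\Phi(\Theta)$.

For every bounded measurable vector function $w$, weak lower semicontinuity yields

$$\int\|\Theta w\|^2\le\liminf\int\|\Theta_\varepsilon w\|^2=\lim\int w^*\Psi_\varepsilon w=\int w^*\Phi(\Theta)w .$$

Hence $\Theta^*\Theta\preceq\Phi(\Theta)$ almost everywhere, which by (11) means $\operatorname{He}M\succeq I$. Weak lower semicontinuity in (14) gives $\int\operatorname{tr}\operatorname{He}M\le d$. Together, these inequalities force $\operatorname{He}M=I$ almost everywhere, which is (9). ∎

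*Proof of Theorem 4.* Suppose that $e^*H_ie=0$ at a point of $\mathbb T$. Then $Ge=0$ and $U_ie=0$, that is, $Be=0$ and $e_i=0$. Assumption 2 gives $e=0$. The continuous functions $H_i$ in (4) are therefore uniformly positive definite. Let $L=\Theta^{-1}$ be given by Theorem 3.

For $r<1$, let $\Theta_r(z):=\Theta(rz)$, and let $M_r$ be the symbol associated with $\Theta_r^{-1}$. Let $\mathcal P_r$ denote Poisson averaging, so that $\Pi_i(r\,\cdot)=\mathcal P_r\Pi_i$. The $H_i$ are uniformly continuous and the $\Pi_i$ are bounded. Thus, uniformly on $\mathbb T$ as $r\to1$,

$$\Phi(\Theta_r)=\mathcal P_r\Phi(\Theta)+o(1)=\mathcal P_r(\Theta^*\Theta)+o(1)\succeq\Theta_r^*\Theta_r+o(1),$$

where the last step is Jensen's inequality. This gives $\operatorname{He}M_r\succeq I+o(1)$.

In the same way, Jensen's inequality for $L_i(r\,\cdot)=\mathcal P_rL_i$ gives $\operatorname{tr}M_r\le\mathcal P_r(\operatorname{tr}M)+o(1)=d+o(1)$. Hence $\operatorname{He}M_r\to I$ uniformly.

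Fix $r$ such that $\|\operatorname{He}M_r-I\|\le\delta/2$. The Taylor polynomials of $\Theta_r$ converge uniformly on the closed disc. One of sufficiently high degree, $\tilde\Theta$, is invertible there, and its symbol satisfies $\|\operatorname{He}\tilde M-I\|\le\delta$.

Let $\Delta$ be the block diagonal part of $\tilde\Theta(0)=\Theta(0)$. The filter $\tilde\Theta^{-1}\Delta$ is unit triangular at $0$ and has symbol $\Delta^\top\tilde M\Delta$. The claim follows with $D=\Delta^\top\Delta$. ∎

### C. Proof of Proposition 2

In both examples $A$ is Schur. Let $G_0:=z(I-zA)^{-1}B$. From $x_0=0$, a pre-stabilizer $(F,L)$ generates $u=(I-FG_0)^{-1}Lv$. Moreover, $(I-FG_0)^{-1}=I+FG$ is bistable and equals $I$ at $0$. Hence $(F,L)$ has the same symbol $M$ as the pre-stabilizer $(0,(I-FG_0)^{-1}L)$, and we work with the latter.

**(i)** Take $A=0$, $B=I_2$, $R_1=R_2=1$, and

$$Q_1=\begin{bmatrix}1&3\\3&10\end{bmatrix},\qquad Q_2=\begin{bmatrix}10&3\\3&1\end{bmatrix}.$$

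With cost scales $\gamma_i>0$, the weights $H_i=\gamma_i(Q_i+E_iE_i^\top)$ are constant. By (11), monotonicity means $\Phi(\Theta)\succeq0$ on $\mathbb T$. If $L(0)=I$, the average of $\Pi_i$ is $E_iE_i^\top$. Averaging therefore gives

$$\operatorname{He}\begin{bmatrix}2\gamma_1&3\gamma_2\\3\gamma_1&2\gamma_2\end{bmatrix}\succeq0 .$$

This is impossible, since the matrix inside has a negative determinant and hence a negative real eigenvalue.

**(ii)** Take $m=1$ and the shift register with state $x[t]=\operatorname{col}(u[t-1],u[t-2],u[t-3])$, so that $G_0=\operatorname{col}(zI,z^2I,z^3I)$. Let $\bar H_i:=C_i^*C_i\succ0$, where

$$C_1=I+z^2E_1E_2^\top,\qquad C_2=I+z^2E_3E_1^\top,\qquad C_3=I .$$

For small $\rho>0$, the function $\bar H_i-3\rho I-\rho E_iE_i^\top$ is a positive definite trigonometric polynomial of degree at most two. By the matrix Fejér–Riesz theorem [20], it has a real polynomial spectral factor of degree at most two. It therefore equals $G_0^*\tilde Q_iG_0$ for some real $\tilde Q_i\succeq0$. The weights $Q_i=\epsilon^i(\tilde Q_i+\rho I)$ and $R_i=\epsilon^i\rho$ are positive definite and give $H_i=\epsilon^i\bar H_i$.

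Suppose that static pre-stabilizers make this game monotone along a sequence $\epsilon\to0$. After the reduction to $F=0$, each $\Theta$ is a polynomial of degree at most three.

The $2\times2$ principal minors of $\operatorname{He}M\succeq0$ give, uniformly on $\mathbb T$,

$$|L_i^*\bar H_iL_j|\le O(\sqrt\epsilon)\,\|L_i\|\,\|L_j\|\qquad(i<j).$$

Normalize the columns of $L$ pointwise to unit length, and call the result $\check L$. The matrix $[\check L_i^*\bar H_i\check L_j]$ is bounded and asymptotically lower triangular, with diagonal bounded away from zero. Its inverse is thus bounded. As this matrix is a bounded matrix times $\check L$, the inverse $\check L^{-1}$ is bounded too. Hence the projections $\Pi_i=\check LE_iE_i^\top\check L^{-1}$ are uniformly bounded, and

$$\Pi_i^*\bar H_i\Pi_j\to0\qquad(i<j). \tag{15}$$

All limits below are in $\mathcal L^2$. If $Z\in\mathcal H^\infty$ and $Z(0)$ is lower triangular with diagonal part $Z_{\rm d}$, Parseval's identity gives

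$$\|Z-Z^*\|_{\mathcal L^2}^2=2\|Z-Z_{\rm d}\|_{\mathcal L^2}^2. \tag{16}$$

By (15), $\bar H_1\Pi_1=\Pi_1^*\bar H_1\Pi_1+o(1)$. Thus $Z=C_1\Pi_1C_1^{-1}$ is asymptotically Hermitian, and $Z_{\rm d}=E_1E_1^\top$. From (16) we obtain $\Pi_1\to E_1[1,\ z^2,\ 0]$. Equivalently, $\Pi_2+\Pi_3\to VV^+$, where

$$V=\begin{bmatrix}-z^2/\sqrt2&0\\1/\sqrt2&0\\z^4/\sqrt2&1\end{bmatrix},\qquad V^+=\begin{bmatrix}0&\sqrt2&0\\0&-z^4&1\end{bmatrix}.$$

These matrices satisfy $V^+V=V^*\bar H_2V=I_2$.

For $j=2,3$, let $Z_j:=V^+\Pi_jV$. Then $\Pi_j=VZ_jV^++o(1)$ and $Z_2+Z_3\to I$. By (15), $Z_2^*Z_3\to0$, so $Z_3=Z_3^*Z_3+o(1)$. The matrix $Z_3(0)$ is lower triangular with diagonal $(0,1)$. Applying (16) again gives $Z_3\to\operatorname{diag}(0,1)$, and so

$$\Pi_3\to E_3[0,\ -z^4,\ 1].$$

Let $p$ be the third row of $\Theta$, scaled to unit $\mathcal L^2$ norm. It satisfies $p=p\Pi_3$. Along a subsequence, it converges to a nonzero polynomial row $\bar p$ of degree at most three with $\bar p=\bar p_3[0,\ -z^4,\ 1]$. This is impossible. Every sufficiently small $\epsilon$ therefore gives the required game. ∎

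### D. Proofs of Section IV

Let $\tilde J_i(e|x_0)$ be the cost of agent $i$ as a function of $e=Lv$. Let $\dagger$ denote the adjoint on $\ell^2$, and define

$$\mathcal G(e|x_0):=\Theta^\dagger\mathcal F(\Theta e|x_0)=\sum_i\Pi_i^\dagger\nabla\tilde J_i(e|x_0).$$

For $e=Lv$ and $e'=Lv'$,

$$\langle\mathcal F(v|x_0),v'-v\rangle=\langle\mathcal G(e|x_0),e'-e\rangle. \tag{17}$$

Let $(\sigma e)[t]:=e[t+1]$. We have $\tilde J_i(e|x_0)=\ell_i(x_0,u_i[0])+\tilde J_i(\sigma e|x[1])$, where $u[0]$ and $x[1]$ depend only on $x_0$ and $e[0]$. Hence $\sigma\nabla\tilde J_i(e|x_0)=\nabla\tilde J_i(\sigma e|x[1])$. Each $\Pi_i$ commutes with the delay, so $\Pi_i^\dagger$ commutes with $\sigma$. It follows that

$$\sigma\mathcal G(e|x_0)=\mathcal G(\sigma e|x[1]). \tag{18}$$

We also use the Lions–Stampacchia theorem [21]: a continuous, affine, strongly monotone VI over a nonempty closed convex subset of a Hilbert space has exactly one solution.

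*Proof of Lemma 1.* Each $J_i$ is convex in $v_i$, so the unconstrained NE are the zeros of $\mathcal F(\cdot|x_0)$. By [21] there is exactly one. The corresponding zero $e^*(x_0)$ of $\mathcal G(\cdot|x_0)$ is linear in $x_0$, so $u[0]=Kx_0$ for some $K$. By (18), $\sigma e^*(x_0)=e^*(x[1])$, and therefore $u[t]=Kx[t]$ for all $t$. The state is square-summable for every $x_0$, so $A+BK$ is Schur. ∎

*Proof of Theorem 5.* **(i)** By (18) and Lemma 1, $\sigma^T\mathcal G(Lw^{\mathrm{EX}}|x_0)=0$. Since $L^\dagger$ commutes with $\sigma$,

$$\mathcal F(w^{\mathrm{EX}}|x_0)[t]=0\qquad\text{for all }t\ge T. \tag{19}$$

Given $w$ and $w'$, put $a=w-w'$, $b=w^{\mathrm{EX}}-w'^{\,\mathrm{EX}}$ and $f=\mathcal F_T(w|x_0)-\mathcal F_T(w'|x_0)$. By (19),

$$\langle f,a\rangle=\langle\mathcal F(w^{\mathrm{EX}}|x_0)-\mathcal F(w'^{\,\mathrm{EX}}|x_0),b\rangle\ge\mu\|b\|^2\ge\mu\|a\|^2 .$$

Moreover, $\|f\|^2\le\Lambda^2\|b\|^2\le(\Lambda^2/\mu)\|f\|\,\|a\|$, which is the Lipschitz bound.

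**(ii)** Existence and uniqueness follow from [21]. Testing the VI with feasible changes of $v_i$ alone, and using the convexity of $J_i$, shows that the solution is an NE.

**(iii)** Let $\mathbb X_f$ be the set of states from which $u=Kx$ keeps the state in $\operatorname{int}\mathbb X$ and the input in $\operatorname{int}\mathbb U$ at all times. It is forward invariant under this law and contains an open ball of some radius $r>0$ about the origin. It is open, because each such trajectory enters the ball in finite time. For $x_0\in\mathbb X_f$, the unconstrained NE is feasible, so it equals $v^\infty(x_0)$.

Let $(x,u)$ be the trajectory of $v^\infty=v^\infty(x_0)$, and let $e=Lv^\infty$. Test the VI, in the form (17), with feasible $e'$ such that $e'[0]=e[0]$. By (18) and uniqueness, $\sigma e=Lv^\infty(x[1])$. Thus every tail of $(x,u)$ is the equilibrium trajectory from its own initial state. In particular, $u=Kx$ from the first time that $x$ enters $\mathbb X_f$.

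We next bound that time uniformly on $\mathcal X_0$. Convex combinations of feasible offsets for the vertices give $\bar v\in\mathcal V_\infty(x_0)$, bounded uniformly in $x_0\in\mathcal X_0$. Strong monotonicity and the VI give

$$\mu\|\bar v-v^\infty\|^2\le\langle\mathcal F(\bar v|x_0),\bar v-v^\infty\rangle .$$

Hence $v^\infty$ is uniformly bounded, and $\sum_t\|x[t]\|^2\le c$ for a constant $c$. Take an integer $\bar T>c/r^2$. Then $\|x[t]\|<r$ for some $t\le\bar T$, so $x[T]\in\mathbb X_f$ for all $T\ge\bar T$.

Fix $T\ge\bar T$, and let $w$ be the truncation of $v^\infty$ to length $T$, so that $w^{\mathrm{EX}}=v^\infty$. For $w'\in\mathcal V_T(x_0)$, put $w_s=w+s(w'-w)$. Since $\mathcal V_T(x_0)$ is convex and $\mathbb X_f$ is open, $w_s^{\mathrm{EX}}\in\mathcal V_\infty(x_0)$ for small $s>0$. By (19),

$$0\le\langle\mathcal F(v^\infty|x_0),w_s^{\mathrm{EX}}-v^\infty\rangle=s\,\langle\mathcal F_T(w|x_0),w'-w\rangle .$$

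So $w$ is the unique solution of the finite-horizon VI, and Algorithm 2 applies $u[0]$.

This last argument used only that $x[T]\in\mathbb X_f$. Since $x[t+T]\in\mathbb X_f$ for all $t$, it applies from every $x[t]$. The closed loop therefore reproduces $(x,u)$, which converges to the origin. The same argument shows that Algorithm 2 coincides with $u=Kx$ on $\mathbb X_f$, which proves stability. ∎
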